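# Projected-Search Methods without an Active-Set Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected-search method for bound-constrained optimization searches along the projection of a ray onto the feasible region. To prevent jamming, methods that use Newton-like directions usually give special treatment to the variables within some tolerance of a bound. The convergence theorem of Ferry, Gill, Wong and Zhang for the quasi-Wolfe search relies on such a tolerance.

It is shown that the quasi-Wolfe search prevents jamming by itself. With zero tolerance, a Zoutendijk condition holds over windows of iterations for arbitrary descent directions. Under an angle condition, every limit point is stationary, and the projected gradient falls below $\tau$ in $O(\tau^{-2})$ iterations, independently of the dimension. The worst-case number of iterations is determined up to a factor that depends only on the line-search constants. The iterates converge if the objective is analytic.

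These results are used to extend Powell's theorem on the BFGS method to bound constraints. A projected BFGS method that solves one linear system per iteration converges on convex problems, with no assumption on its matrices. Under a second-order condition the rate is Q-superlinear, even at a degenerate solution. An example shows that the earlier theorem does not hold in its stated generality, and a corrected form is proved.

## 1. Introduction

The subject of this paper is the convergence of projected-search methods for the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad x\in\Omega=\{x:\ell\le x\le u\}, \tag{BC}
$$

where $f$ is continuously differentiable and $\ell<u$. Infinite bounds are permitted. The iterates have the form $x_{k+1}=\operatorname{proj}_\Omega(x_k+\alpha_kp_k)$, with $p_k$ a descent direction and $\alpha_k>0$.

The case $p_k=-\nabla f(x_k)$ is well understood (see McCormick [16] and Calamai and Moré [8]). With other directions, a variable can approach a bound without reaching it and force the steps to zero at a nonstationary point. Bertsekas [3] avoids this *jamming* by treating nearly active variables separately.

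Ferry, Gill, Wong and Zhang [12] combine a device of this kind with the *quasi-Wolfe search*, which adapts the Wolfe conditions to a piecewise-linear path (see also Ferry [11]). Writing $g_k=\nabla f(x_k)$, their working set is

$$
\mathcal W_k=\{i:[x_k]_i\le\ell_i+\epsilon_k,\ [g_k]_i>0\}\cup\{i:[x_k]_i\ge u_i-\epsilon_k,\ [g_k]_i<0\}, \tag{1.1}
$$

with the tolerances

$$
\epsilon_0=\epsilon>0,\qquad \epsilon_k=\min\{\epsilon,\|\Pi_{k-1}^Tg_{k-1}\|\}. \tag{1.2}
$$

Here $\Pi_k^Tg_k$ consists of the components of $g_k$ outside $\mathcal W_k$. The direction $p_k$ must vanish on $\mathcal W_k$, and it may not move any variable toward a bound that is within distance $\epsilon_k$. Their main theorem [12, Theorem 5.2] asserts that $g_k^Tp_k\to0$ if the directions and the initial level set are bounded. No rate is given. Their identification theorem assumes that the iterates converge, and the application to quasi-Newton methods assumes bounded matrices.

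The simplest method of this type has $\epsilon_k=0$, so that only binding variables are held fixed. Keskar and Wächter [14, Section 2.1] base an algorithm on it. They remark that they know of no convergence proof, even for differentiable $f$, unless some iterate is assumed to lie on all the optimal bounds.

Several related methods have been analyzed. Neumaier, Azmi and Kimiaei [17] show that the reduced gradient becomes arbitrarily small for a class of bent-search methods with rules for freeing variables. Wu and Xie [20] give an $O(\tau^{-3})$ bound for Bertsekas's method and an $O(\tau^{-2})$ bound for a rescaled variant, both for a scaled stationarity measure. Birgin, Grapiglia and Marcondes [4] obtain $O(n\tau^{-2})$ for an active-set method that leaves faces by projected-gradient steps. A better exponent is possible with second derivatives (see Xie and Wright [21]).

For unconstrained convex problems, Powell [19] proved that BFGS with a Wolfe line search converges with no assumption on the matrices. With bounds, the trust-region theory of Conn, Gould and Toint [9] allows unbounded matrices. Superlinear convergence at degenerate solutions is known for Newton methods (Lin and Moré [15]), and locally for quasi-Newton methods that solve inequality-constrained subproblems (Bonnans [6]). We are not aware of a counterpart of Powell's theorem for a projected search.

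### 1.1. Contributions and organization of the paper

The contributions are as follows.

(i) The convergence theorem for the quasi-Wolfe search is replaced by one that needs neither a tolerance nor bounded directions (Theorems 5.1 and 5.3). It covers the methods of [12] and, for matrices of bounded condition number, gives a convergence proof for the method discussed in [14]. Proposition 6.1 shows that the statement in [12] needs correction.

(ii) Suppose that the cosine of the angle between $p_k$ and the negative projected gradient is at least $c$. The worst-case number of iterations needed to reduce the norm of the projected gradient from $R$ to $\tau$ is shown to be of order

$$
\mathcal N=\min\Big\{n,\ \frac1{c^2}\ln\frac R\tau\Big\}+\min\Big\{\sqrt n,\ \frac1c\Big\}\frac{L\Delta}{c^2\tau^2}, \tag{1.3}
$$

where $L$ is a Lipschitz constant for $\nabla f$ and $\Delta$ bounds the initial optimality gap. The upper bound is Theorem 5.4 and the matching lower bound is Theorem 6.2.

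(iii) Under the angle condition and a Łojasiewicz inequality, the iterates are shown to converge at an explicit rate, and the strongly active bounds are identified finitely (Theorem 5.6).

(iv) Powell's global and superlinear convergence theorem is extended to a projected BFGS method, without strict complementarity (Theorem 5.7).

Section 2 recalls the unconstrained theory. Section 3 derives the estimates for the quasi-Wolfe search on which everything else depends. The methods are defined in Section 4 and analyzed in Section 5. Section 6 contains the examples and lower bounds, and Section 7 gives conclusions.

### 1.2. Notation

Norms are Euclidean, $[v]_i$ is the $i$th component of $v$, $e_i$ is the $i$th coordinate vector, and $e$ is the vector of ones. The set of variables on a bound at $x$ is $\mathcal A(x)$. The *binding set* is

$$
\mathcal B(x)=\{i:x_i=\ell_i,\ \nabla_if(x)>0\}\cup\{i:x_i=u_i,\ \nabla_if(x)<0\}.
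$$

The *projected gradient* $r(x)$ is $\nabla f(x)$ with its binding components set to zero, and $\rho(x)=\|r(x)\|$. A point is stationary exactly when $\rho(x)=0$. If $[r(\bar x)]_i\ne0$, then $i$ is not binding at any feasible point near $\bar x$. Hence $\rho$ is lower semicontinuous. The signs of the binding components give

$$
\nabla f(x)^T(x-x')\le\rho(x)\|x-x'\|\qquad\text{for all }x,x'\in\Omega. \tag{1.4}
$$

The vector $P_x(p)$ is obtained from $p$ by zeroing each component with $x_i=\ell_i$ and $p_i<0$, or with $x_i=u_i$ and $p_i>0$. We write $f_k$, $\mathcal B_k$ and $\rho_k$ for values at $x_k$, and define

$$
s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \delta_k=|g_k^Tp_k|/\|p_k\|.
$$

Throughout, the level set $\mathcal L=\{x\in\Omega:f(x)\le f_0\}$ is assumed to be bounded, and $\Delta\ge f_0-\min_\Omega f$. Thus $\nabla f$ is uniformly continuous on $\mathcal L$. Lipschitz continuity of $\nabla f$, where assumed, is needed only on $\mathcal L$. A method stops at a stationary point, and statements about limits refer to runs that do not stop. The constants $0<\eta_A<\eta_W<1$ are fixed, and $b=1-\eta_W$.

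## 2. The Wolfe Line Search

In the absence of bounds, a Wolfe step satisfies $f_{k+1}\le f_k+\eta_A\alpha_kg_k^Tp_k$ and $g_{k+1}^Tp_k\ge\eta_Wg_k^Tp_k$. These conditions imply

$$
f_k-f_{k+1}\ge\eta_A\delta_k\|s_k\|\qquad\text{and}\qquad b\,\delta_k\le\|y_k\|. \tag{2.1}
$$

If $\nabla f$ is $L$-Lipschitz, Zoutendijk's condition $\sum_k\delta_k^2\le L\Delta/(\eta_Ab)$ follows (see Nocedal and Wright [18]). If also $\delta_k\ge c\|g_k\|$, then $\|g_k\|>\tau$ for at most $L\Delta/(\eta_Abc^2\tau^2)$ iterations.

On a projected path the second inequality of (2.1) can fail, because the slope may jump at a kink while the gradient stays the same. The next section provides a substitute.

## 3. The Quasi-Wolfe Search

### 3.1. The quasi-Wolfe step

A direction $p_k$ is called *admissible* if

$$
g_k^Tp_k<0,\qquad P_{x_k}(p_k)=p_k,\qquad [p_k]_i=0\ \text{ for all } i\in\mathcal B_k.
$$

The directions of [12] are admissible because $\mathcal B_k\subseteq\mathcal W_k$. Let $\psi(\alpha)=f(\operatorname{proj}_\Omega(x_k+\alpha p_k))$, with one-sided derivatives $\psi'_\pm$. For an admissible direction, $\psi'_+(0)=g_k^Tp_k$ and $0<\delta_k\le\rho_k$.

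**Definition 3.1** ([12]). A step $\alpha>0$ is a *quasi-Wolfe step* if

- **(C1)** $\psi(\alpha)\le\psi(0)+\eta_A\alpha\psi'_+(0)$,

and one or more of the following hold:

- **(C2)** $|\psi'_-(\alpha)|\le\eta_W|\psi'_+(0)|$;
- **(C3)** $|\psi'_+(\alpha)|\le\eta_W|\psi'_+(0)|$;
- **(C4)** $\psi$ has a kink at $\alpha$ with $\psi'_-(\alpha)\le0\le\psi'_+(\alpha)$.

Such a step exists when $\mathcal L$ is bounded and $\psi'_+(0)<0$ [12, Section 3.1]. A *quasi-Wolfe sequence* is a sequence of iterates generated by admissible directions and quasi-Wolfe steps. All sequences in Sections 3–5 are of this kind.

As $\|s_k\|\le\alpha_k\|p_k\|$, condition (C1) gives

$$
f_k-f_{k+1}\ge\eta_A\alpha_k|g_k^Tp_k|\ge\eta_A\delta_k\|s_k\|. \tag{3.1}
$$

Each of (C2)–(C4) implies

$$
\max\{\psi'_-(\alpha_k),\psi'_+(\alpha_k)\}\ge\eta_W\,g_k^Tp_k. \tag{3.2}
$$

The convergence proofs use only (3.1) and (3.2). They therefore apply also to the weak Wolfe conditions of [14].

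### 3.2. Changes in the binding set

The effect of the kinks is measured by the gradient components that become binding during the step. Define

$$
\nu_k=\Big(\sum_{i\in\mathcal B_{k+1}\setminus\mathcal B_k}[g_{k+1}]_i^2\Big)^{1/2}.
$$

A binding variable does not move. It can therefore leave the binding set only if its gradient component vanishes or changes sign, so that

$$
|[g_k]_i|+|[g_{k+1}]_i|=|[y_k]_i|\qquad\text{for } i\in\mathcal B_k\setminus\mathcal B_{k+1}. \tag{3.3}
$$

**Lemma 3.2.** *At every iteration,*

**(a)** $b\,\delta_k\le\|y_k\|+\nu_k$; *and*

**(b)** $\rho_{k+1}^2+\nu_k^2\le(\rho_k+\|y_k\|)^2$.

*Proof.* Each one-sided derivative of $\psi$ at $\alpha_k$ has the form $\sum_{i\notin\mathcal J}[g_{k+1}]_i[p_k]_i$. Here every $i\in\mathcal J$ satisfies either $[x_{k+1}]_i=\ell_i$ and $[p_k]_i<0$, or $[x_{k+1}]_i=u_i$ and $[p_k]_i>0$. By (3.2), for one such set,

$$
b\,|g_k^Tp_k|\le y_k^Tp_k-\sum_{i\in\mathcal J}[g_{k+1}]_i[p_k]_i .
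$$

If $i\in\mathcal J$ and $[g_{k+1}]_i[p_k]_i<0$, then $i\in\mathcal B_{k+1}$. Also $i\notin\mathcal B_k$, because $[p_k]_i\neq0$. The right-hand side is therefore at most $(\|y_k\|+\nu_k)\|p_k\|$, which proves (a).

For (b), note that $\rho_{k+1}^2+\nu_k^2$ is the sum of $[g_{k+1}]_i^2$ over $i\notin\mathcal B_k\cap\mathcal B_{k+1}$. For each such $i$,

$$
|[g_{k+1}]_i|\le|[r(x_k)]_i|+|[y_k]_i|.
$$

This is clear if $i\notin\mathcal B_k$, and it follows from (3.3) otherwise. The triangle inequality completes the proof. ∎

The lemma shows that a step cut short by kinks removes part of the projected gradient. Under an angle condition, this part is a fixed fraction.

**Proposition 3.3.** *If $\delta_k\ge c\rho_k$ with $0<c\le1$, then*

$$
\rho_{k+1}\le(1-\gamma)\rho_k+2\|y_k\|,\qquad\text{where }\gamma=b^2c^2/8. \tag{3.4}
$$

*Proof.* Let $a=bc/2$ and $\lambda=\sqrt{1-a^2}$. Lemma 3.2(b) and the Cauchy–Schwarz inequality give $\lambda\rho_{k+1}+a\nu_k\le\rho_k+\|y_k\|$. Lemma 3.2(a) gives $\nu_k\ge a\rho_k-\|y_k\|$. Hence

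$$
\lambda\rho_{k+1}\le\lambda^2\rho_k+(1+a)\|y_k\|.
$$

Finally, $\lambda\le1-a^2/2=1-\gamma$, and $(1+a)/\lambda\le\sqrt3$ because $a\le\frac12$. ∎

The second estimate requires no angle condition.

**Proposition 3.4.** *For every $\delta>0$ and all indices $k<k'$,*

$$
\#\{j:k\le j<k',\ \delta_j\ge\delta\}\le n+\frac{4\sqrt n}{b\,\delta}\sum_{j=k}^{k'-1}\|y_j\|.
$$

*Proof.* Let $t=b\delta$. Define $[v_j]_i=\min\{|[g_j]_i|,t\}$ for $i\in\mathcal B_j$, and $[v_j]_i=0$ otherwise. Then $\|v_j\|\le t\sqrt n$.

For $i\in\mathcal B_j$ it holds that $|[v_{j+1}-v_j]_i|\le|[y_j]_i|$, where (3.3) is used if $i\notin\mathcal B_{j+1}$. Consequently,

$$
\sum_{i\in\mathcal B_j}[v_{j+1}]_i^2\ge\|v_j\|^2-2t\sqrt n\,\|y_j\|.
$$

The squares of the other components of $v_{j+1}$ sum to at least $\min\{\nu_j,t\}^2$. If $\delta_j\ge\delta$, then Lemma 3.2(a) gives $\min\{\nu_j,t\}\ge t-\|y_j\|$, and so $\min\{\nu_j,t\}^2\ge t^2-2t\|y_j\|$. It follows that

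$$
\|v_{j+1}\|^2-\|v_j\|^2+4t\sqrt n\,\|y_j\|\ \ge\ \begin{cases}t^2&\text{if }\delta_j\ge\delta,\\ 0&\text{otherwise.}\end{cases}
$$

Sum over $j$, use $\|v_{k'}\|^2\le nt^2$, and divide by $t^2$. ∎

The term $n$ reflects the familiar fact that only $n$ bounds can be added before one is released (used, e.g., in [4]). The second term charges the releases to changes in the gradient.

## 4. Projected-Search Methods

### 4.1. Methods based on the binding set

Algorithm 1 is the quasi-Newton method of [12] with zero tolerance. The optional indices in Step 1 are allowed so that the method discussed in [14] is included.

> **Algorithm 1. Projected search with zero tolerance.**
>
> Choose $x_0\in\Omega$. For $k=0,1,\dots$, while $\rho_k>0$:
>
> 1. Let $\mathcal W_k$ consist of $\mathcal B_k$ and, optionally, indices $i\in\mathcal A(x_k)$ with $[g_k]_i=0$.
> 2. Choose a symmetric positive-definite $H_k$. Let $d_k$ minimize $g_k^Td+\frac12d^TH_kd$ subject to $d_i=0$ for $i\in\mathcal W_k$.
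> 3. Set $p_k=P_{x_k}(d_k)$, find a quasi-Wolfe step $\alpha_k$, and set $x_{k+1}=\operatorname{proj}_\Omega(x_k+\alpha_kp_k)$.

**Lemma 4.1.** *The directions of Algorithm 1 are admissible, and*

$$
|g_k^Tp_k|\ge\rho_k^2/\|H_k\|,\qquad \delta_k\ge\rho_k/\sqrt{\operatorname{cond}(H_k)}. \tag{4.1}
$$

*Proof.* The components of $g_k$ outside $\mathcal W_k$ have norm $\rho_k$. Hence $-g_k^Td_k=d_k^TH_kd_k$ is at least $\rho_k^2/\|H_k\|$ and at least $\|d_k\|^2/\|H_k^{-1}\|$. It is therefore at least the geometric mean $\rho_k\|d_k\|/\sqrt{\operatorname{cond}(H_k)}$.

A component removed in Step 3 points out of $\Omega$ at a bound that is not binding, so $[g_k]_i[d_k]_i\ge0$. Thus $g_k^Tp_k\le g_k^Td_k<0$ and $\|p_k\|\le\|d_k\|$, and the result follows. ∎

### 4.2. A projected BFGS method

After a bent step, $y_k^Ts_k$ need not be positive, so some rule for skipping the update is required (see [12, Section 6.1]).

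> **Algorithm 2. Projected BFGS.**
>
> Choose a symmetric positive-definite $H_0$ and constants $0<\kappa\le1-\eta_W$ and $K>0$. Apply Algorithm 1 with the following matrices. Let $j$ be the number of updates made before iteration $k$. If $y_k^Ts_k>0$ and at least one of
>
> **(U1)** $\alpha_k\,y_k^Ts_k\ge\kappa\,s_k^TH_ks_k$,  **(U2)** $\rho_k\le K/(j+1)^2$
>
> holds, set
> $$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$
> Otherwise set $H_{k+1}=H_k$.

Condition (U1) is modeled on the curvature test of SNOPT [13]. It holds automatically when the projection has no effect. Indeed, if $p_k=d_k$ and no new bound is reached, then $s_k^TH_ks_k=\alpha_k^2|g_k^Td_k|$, while (3.2) gives $y_k^Ts_k\ge b\alpha_k|g_k^Td_k|$. Without bounds, Algorithm 2 is therefore the classical BFGS method. Condition (U2) ensures that updating continues near a degenerate solution, where every step may be bent.

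## 5. Convergence Analysis

### 5.1. Convergence analysis: general descent directions

**Theorem 5.1** (Arbitrary admissible directions). *Every quasi-Wolfe sequence has the following properties.*

**(a)** $\displaystyle\lim_{k\to\infty}\ \min_{k\le j\le k+n}\delta_j=0$.

**(b)** *If $\nabla f$ is $L$-Lipschitz, then*
$$
\sum_{k=0}^\infty\ \min_{k\le j<k+2n}\delta_j^2\le\frac{8\sqrt n\,L\Delta}{\eta_A(1-\eta_W)}.
$$

**(c)** *If $\{g_k\}$ converges, in particular if $\{x_k\}$ converges, then $\delta_k\to0$.*

**(d)** *If $p_k$ vanishes on the set (1.1), for any tolerances $\epsilon_k\ge0$, then $\min\{\delta_k,\epsilon_k\}\to0$. For the tolerances (1.2), $\min\{\delta_{k-1},\delta_k\}\to0$.*

*Proof.* The sequence $\{f_k\}$ converges. By (3.1) and uniform continuity, $s_k\to0$ and $y_k\to0$ along any subsequence on which $\delta_k$ is bounded away from zero.

For (a), suppose that $\delta_j\ge\delta>0$ throughout infinitely many windows of length $n+1$. On these windows, Proposition 3.4 gives the contradiction $n+1\le n+o(1)$.

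For (b), let $\delta$ be the minimum over the window that starts at $k$. Proposition 3.4 and (3.1) give

$$
2n\le n+\frac{4\sqrt n\,L\,(f_k-f_{k+2n})}{\eta_Ab\,\delta^2}.
$$

Solve for $\delta^2$ and use $\sum_k(f_k-f_{k+2n})\le2n\Delta$.

For (c), a gradient component with a nonzero limit eventually has constant sign. From then on its index cannot leave the binding set, so it enters only finitely often. All other components tend to zero. Hence $\nu_k\to0$. As $y_k\to0$, Lemma 3.2(a) gives $\delta_k\to0$.

For (d), suppose that $\min\{\delta_k,\epsilon_k\}\ge\delta>0$ on a subsequence. Then $\|s_k\|\le\epsilon_k$ for large $k$ in this subsequence. Let $i\in\mathcal B_{k+1}\setminus\mathcal B_k$, say with $[x_{k+1}]_i=\ell_i$, so that $[x_k]_i\le\ell_i+\epsilon_k$. If $[g_k]_i>0$, then $i\in\mathcal W_k$. The variable would not have moved, and $i$ would belong to $\mathcal B_k$. Therefore $[g_k]_i\le0$ and $|[g_{k+1}]_i|\le|[y_k]_i|$. Upper bounds are treated in the same way. Thus $\nu_k\le\|y_k\|$, and Lemma 3.2(a) gives the contradiction $b\delta\le2\|y_k\|\to0$. The last assertion holds because (1.2) implies $\epsilon_k\ge\min\{\epsilon,\delta_{k-1}\}$. ∎

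For bounded directions, $|g_k^Tp_k|=O(\delta_k)$. Parts (c) and (d) are therefore corrected forms of [12, Theorem 5.2]. The intended consequence of that theorem can also be recovered.

**Corollary 5.2.** *Suppose that $p_k$ vanishes on the working set (1.1)–(1.2), and that $\delta_k\ge c\|\Pi_k^Tg_k\|$ and $\|s_k\|\le\sigma\|\Pi_k^Tg_k\|$ for positive constants $c$ and $\sigma$. Then every limit point is stationary.*

*Proof.* By (3.1), $\sum\|s_k\|^2<\infty$, so $s_k\to0$ and $y_k\to0$. Let $x_k\to\bar x$ along a subsequence, and fix $\delta>0$. For large $k$, Proposition 3.4 shows that at most $n$ indices $j\in[k,k+2n+1]$ have $\delta_j\ge\delta$. Two consecutive indices $j-1$ and $j$ in this window therefore have $\delta_{j-1},\delta_j<\delta$.

It follows that $\epsilon_j<\delta/c$ and $\|\Pi_j^Tg_j\|<\delta/c$, while $x_j\to\bar x$. If $[r(\bar x)]_i\neq0$, then for small $\delta$ and large $k$ we have $i\notin\mathcal W_j$ and $|[g_j]_i|>\delta/c$. This is a contradiction. ∎

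### 5.2. Convergence analysis: directions satisfying an angle condition

We now consider the condition

$$
\delta_k\ge c\rho_k\quad\text{for all }k, \tag{5.1}
$$

where $0<c\le1$. By Lemma 4.1, it holds for Algorithm 1 with $c=\chi^{-1/2}$ if $\operatorname{cond}(H_k)\le\chi$.

**Theorem 5.3** (Global convergence). *Let a quasi-Wolfe sequence satisfy (5.1).*

**(a)** *It holds that $\liminf\rho_k=0$, and every limit point is stationary.*

**(b)** *If $s_k\to0$, then $\rho_k\to0$.*

**(c)** *If $\|s_k\|\le\sigma\rho_k$ for a constant $\sigma$, then $\rho_k\to0$. If $\nabla f$ is also Lipschitz, then $\sum_k\rho_k^2<\infty$.*

*Proof.* Theorem 5.1(a) gives $\liminf\rho_k=0$. Fix $\tau>0$, and let $k'$ be the first index such that $k'\ge k$ and $\rho_{k'}\le\tau$. By (3.1),

$$
\|x_{k'}-x_k\|\le\frac{f_k-f_{k'}}{\eta_Ac\tau}\to0.
$$

Every limit point $\bar x$ is thus a limit of points at which $\rho\le\tau$. Lower semicontinuity gives $\rho(\bar x)\le\tau$, which proves (a).

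Part (b) follows from (3.4), because $y_k\to0$.

In (c), inequality (3.1) gives $\sum\|s_k\|^2\le\sigma\Delta/(\eta_Ac)$, so (b) applies. Applying Minkowski's inequality to (3.4) on finite sums yields

$$
\gamma\Big(\sum\rho_k^2\Big)^{1/2}\le\rho_0+2L\Big(\sum\|s_k\|^2\Big)^{1/2}.\qquad∎
$$

The hypothesis of (c) holds in Algorithm 1 if $\alpha_k$ and $\|H_k^{-1}\|$ are bounded. The next result needs no bound on the steps.

**Theorem 5.4** (Complexity). *Let $\nabla f$ be $L$-Lipschitz, let $\tau>0$, and let $R\ge\max\{\rho_0,2\tau\}$. If the first $N$ iterations of a quasi-Wolfe sequence satisfy $\delta_k\ge c\rho_k$ and $\rho_k>\tau$, then*

$$
N\le\frac{20}{\eta_A(1-\eta_W)^2}\,\mathcal N,
$$

*where $\mathcal N$ is defined in (1.3).*

*Proof.* Let $Z=L\Delta/(c\tau)^2$ and $Y=\sum_{k<N}\|y_k\|$. By (3.1), $Y/\tau\le cZ/\eta_A$. Let $M=\min\{n,c^{-2}\ln(R/\tau)\}$, and note that $M\ge\ln2$.

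**Case 1: $c^2n\le1$.** Proposition 3.4 with $\delta=c\tau$ gives $N\le n+4\sqrt n\,Z/(\eta_Ab)$. The result follows because $n\le M/\ln2$ and $\sqrt n\le 1/c$.

**Case 2: $c^2n>1$.** For $\Lambda\in[\tau,\infty]$, let $N_\Lambda$ be the number of $k<N$ with $\rho_k<\Lambda$, and define $V_k=\ln\min\{\rho_k,\Lambda\}$. Let $k\le N-2$. If $\rho_k\ge\Lambda$, then $V_{k+1}\le V_k$. If $\rho_k<\Lambda$, then (3.4) gives

$$
V_{k+1}\le V_k+\ln\big(1-\gamma+2\|y_k\|/\rho_k\big)\le V_k-\gamma+2\|y_k\|/\tau.
$$

Summing these inequalities and using $V_{N-1}\ge\ln\tau$ gives

$$
N_\Lambda\le1+\frac{8}{b^2c^2}\ln\frac{\min\{R,\Lambda\}}{\tau}+\frac{16Z}{\eta_Ab^2c}. \tag{5.2}
$$

If $M=c^{-2}\ln(R/\tau)$, the choice $\Lambda=\infty$ proves the result.

If $M=n$, choose $\Lambda=c\sqrt n\,\tau$. The logarithm in (5.2) is then at most $c^2n/2$. The other $N-N_\Lambda$ iterations have $\delta_k\ge c^2\sqrt n\,\tau$, so Proposition 3.4 bounds their number by $n+4Z/(\eta_Abc)$. Altogether,

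$$
N\le\frac{6n}{b^2}+\frac{20Z}{\eta_Ab^2c}.\qquad∎
$$

In particular, Algorithm 1 with $\operatorname{cond}(H_k)\le\chi$ reaches $\rho_k\le\tau$ in

$$
O\big(\chi\ln(R/\tau)+\chi^{3/2}L\Delta/\tau^2\big)
$$

iterations, in any dimension. The measure $\rho$ dominates both $\|x-\operatorname{proj}_\Omega(x-\nabla f(x))\|$ and the scaled measure of [20].

Next we consider the active set and the iterates themselves. The following lemma is a variant of the identification arguments in [8, 17]. It does not require (5.1).

**Lemma 5.5.** *Suppose that $x_k\to x^*$ and $\liminf\rho_k=0$, and let $\mathcal S=\{i:\nabla_if(x^*)\ne0\}$. Then $x^*$ is stationary. For all large $k$, $\mathcal S\subseteq\mathcal B_k$, and $[x_k]_i=x^*_i$ for every $i\in\mathcal A(x_k)$. In particular, if $x^*$ is nondegenerate, i.e., $\mathcal S=\mathcal A(x^*)$, then $\mathcal A(x_k)=\mathcal A(x^*)$ for all large $k$.*

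*Proof.* Stationarity follows from lower semicontinuity. From some iteration on, the components $[g_k]_i$ with $i\in\mathcal S$ have constant signs and magnitudes above some $\mu>0$. At a later iteration $\rho_k<\mu$, which forces $\mathcal S\subseteq\mathcal B_k$. These indices cannot leave the binding set afterward. Finally, a bound that is inactive at $x^*$ is inactive at $x_k$ for large $k$. ∎

A point $x^*$ satisfies the *Łojasiewicz inequality* with exponent $\theta\in[\frac12,1)$ if there is a $C_0$ such that

$$
|f(x)-f(x^*)|^\theta\le C_0\,\rho(x)\qquad\text{for all }x\in\Omega\text{ near }x^*. \tag{5.3}
$$

Bolte, Daniilidis and Lewis [5, Theorem 3.1] prove such an inequality at each critical point of a subanalytic function that is continuous on a closed domain, with the least norm of a subgradient on the right. For the sum of $f$ and the indicator of $\Omega$, this norm is $\rho$. Hence (5.3) holds at every stationary point if $f$ is real analytic.

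**Theorem 5.6** (Convergence of the iterates). *Let $\nabla f$ be Lipschitz, let (5.1) hold, and suppose that a limit point $x^*$ satisfies (5.3). Then $x_k\to x^*$ and the conclusions of Lemma 5.5 hold. Moreover, the quantity*

$$
U_k=\sum_{j\ge k}(\rho_j+\|s_j\|)\ \ge\ \rho_k+\|x_k-x^*\|
$$

*is finite. If $\theta>\frac12$, then $U_k=O(k^{-(1-\theta)/(2\theta-1)})$. If $\theta=\frac12$, there are constants $C$ and $\beta<1$ such that $U_k\le C\rho_k$ and $U_{k+1}\le\beta U_k$ for all large $k$.*

*Proof.* The argument follows Absil, Mahony and Andrews [1] and Attouch and Bolte [2], with (3.4) replacing their relation between the gradient and the step. Let $E_k=f_k-f(x^*)$, which is positive and decreases to zero. When $x_k$ lies in the neighborhood of (5.3), concavity and (3.1) give

$$
E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)E_k^{-\theta}(f_k-f_{k+1})\ge\|s_k\|/C_1,
$$

where $C_1=C_0/((1-\theta)\eta_Ac)$. Choose $k$ so that $\|x_k-x^*\|+C_1E_k^{1-\theta}$ is less than the radius of this neighborhood. By induction, all later iterates remain in it. Thus, for large $k$,

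$$
\sum_{j\ge k}\|s_j\|\le C_1E_k^{1-\theta}\le C_1(C_0\rho_k)^{(1-\theta)/\theta}.
$$

Hence $x_k\to x^*$, and $\rho_k\to0$ by Theorem 5.3(b).

Summing (3.4) gives $\gamma\sum_{j\ge k}\rho_j\le\rho_k+2L\sum_{j\ge k}\|s_j\|$. With $a=\theta/(1-\theta)\ge1$, it follows that $U_k\le C\rho_k^{1/a}$ for some $C>1$ and all large $k$. Therefore

$$
U_k-U_{k+1}\ge\rho_k\ge(U_k/C)^a.
$$

If $a=1$, take $\beta=1-1/C$. If $a>1$, convexity gives $U_{k+1}^{1-a}-U_k^{1-a}\ge(a-1)C^{-a}$, so that $U_k=O(k^{-1/(a-1)})$. ∎

### 5.3. Convergence analysis: the projected BFGS method

**Theorem 5.7** (Powell's theorem with bounds). *Let $f$ be twice continuously differentiable and convex on $\Omega$, and let $\{x_k\}$ be generated by Algorithm 2.*

**(a)** *It holds that $\liminf\rho_k=0$ and $f_k\to\min_\Omega f$.*

**(b)** *Let $x^*$ be a minimizer, and let $\mathcal S=\{i:\nabla_if(x^*)\neq0\}$. Assume that $\nabla^2f$ is Lipschitz near $x^*$, and that the principal submatrix $G$ of $\nabla^2f(x^*)$ on the complement of $\mathcal S$ is positive definite. Then $x_k\to x^*$ R-linearly, and only finitely many updates are skipped.*

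**(c)** *In addition to the assumptions of (b), suppose that $\eta_A<\frac12$ and that $\alpha_k=1$ is chosen whenever it is a quasi-Wolfe step. Then $\alpha_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Let $k_0<k_1<\cdots$ be the iterations at which an update is made. Let $q_j$ be the value of $s_k^TH_ks_k/y_k^Ts_k$ at $k=k_j$. Condition (U1) then reads $\alpha_{k_j}\ge\kappa q_j$. An update preserves positive definiteness and satisfies the standard identities (see [7, 19])

$$
\operatorname{tr}H_{k+1}=\operatorname{tr}H_k-\frac{\|H_ks_k\|^2}{s_k^TH_ks_k}+\frac{\|y_k\|^2}{y_k^Ts_k},\qquad \det H_{k+1}=\frac{\det H_k}{q_j}. \tag{5.4}
$$

**Step 1: Proof of (a).** Suppose that $\rho_k\ge\tau>0$ for all $k$. If there are finitely many updates, then (5.1) holds by Lemma 4.1, which contradicts Theorem 5.3(a). So there are infinitely many updates. All but finitely many of them fail (U2) and hence satisfy (U1). We apply Powell's trace and determinant technique to these updates.

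The set $\mathcal L$ is compact and convex, so $0\preceq\nabla^2f\preceq LI$ on $\mathcal L$ for some $L$. As $y_k$ is an average of these Hessians applied to $s_k$, we have $\|y_k\|^2\le Ly_k^Ts_k$. By (5.4), $\|H_{k_j}\|\le C(j+1)$ for some $C$, and

$$
\prod_{j<J}q_j=\frac{\det H_0}{\det H_{k_J}}\ge\frac{\det H_0}{C^n(J+1)^n}.
$$

The arithmetic–geometric mean inequality gives $\liminf_J J^{-1}\sum_{j<J}q_j\ge1$. On the other hand, for large $j$, (3.1), (4.1) and (U1) imply

$$
f_{k_j}-f_{k_j+1}\ge\frac{\eta_A\kappa\tau^2}{C}\,\frac{q_j}{j+1}.
$$

Thus $\sum_jq_j/(j+1)<\infty$, and Kronecker's lemma gives $J^{-1}\sum_{j<J}q_j\to0$. This contradiction shows that $\liminf\rho_k=0$.

By convexity and (1.4), $f_k-\min_\Omega f\le\rho_k\operatorname{diam}\mathcal L$. Part (a) follows because $\{f_k\}$ is decreasing.

**Step 2: Removal of the strongly active variables.** Assume the hypotheses of (b). If $x'$ is any minimizer, then $f$ is constant between $x^*$ and $x'$, and $\nabla f(x^*)^T(x'-x^*)=0$. Every term of this inner product is nonnegative, so $x'$ and $x^*$ agree on $\mathcal S$. The second derivative along the segment vanishes, and $G\succ0$ gives $x'=x^*$. Hence $x_k\to x^*$ by (a).

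By Lemma 5.5, the variables in $\mathcal S$ are eventually binding and fixed. From then on, the directions and the update tests involve only the principal submatrix of $H_k$ on the other variables. This submatrix is itself updated by the BFGS formula. We may therefore delete the variables in $\mathcal S$ and assume that $\nabla f(x^*)=0$ and $\nabla^2f(x^*)=G$. Bounds may still be active at $x^*$.

Let $\xi_k=x_k-x^*$ and $E_k=f_k-f(x^*)$. Taylor's theorem and (1.4) show that, for large $k$,

$$
\rho_k\asymp\|\xi_k\|\asymp\sqrt{E_k},\qquad \|y_k-Gs_k\|=O\big(\sqrt{E_k}\,\|s_k\|\big), \tag{5.5}
$$

where $\asymp$ denotes equality up to positive constant factors. The second estimate uses $E_{k+1}\le E_k$. In particular, $y_k^Ts_k>0$ for large $k$.

**Step 3: The matrices and their inverses are bounded.** This is immediate if there are finitely many updates. Otherwise we use the potential of Byrd and Nocedal [7]. For $k=k_j$, define

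$$
\widehat H_j=G^{-1/2}H_kG^{-1/2},\qquad \Psi_j=\operatorname{tr}\widehat H_j-\ln\det\widehat H_j,\qquad t_j=\sqrt{E_k}.
$$

Since $\lambda-\ln\lambda\ge\lambda/2$ for $\lambda>0$, we have $\Psi_j\ge\frac12\|\widehat H_j\|$. Let $\hat s_j$ be the unit vector along $G^{1/2}s_k$, and write $\widehat H_j\hat s_j=\hat q_j\hat s_j+w_j$ with $w_j^T\hat s_j=0$.

The matrix $\widehat H_{j+1}$ is the BFGS update of $\widehat H_j$ for the pair $(G^{1/2}s_k,G^{-1/2}y_k)$. By (5.5), $q_j=\hat q_j(1+O(t_j))$ and $y_k^TG^{-1}y_k/y_k^Ts_k=1+O(t_j)$. The identities (5.4) for this pair give

$$
\Psi_{j+1}\le\Psi_j-\omega_j+O(t_j),\qquad \omega_j=(\hat q_j-1-\ln\hat q_j)+\|w_j\|^2/\hat q_j\ge0. \tag{5.6}
$$

As $t_j\to0$, summation shows that $\Psi_J+\sum_{j<J}\omega_j=o(J)$. It follows that $M_J=\max_{J\le j<2J}\|H_{k_j}\|$ is $o(J)$. It also follows that only $o(J)$ indices $j<2J$ have $q_j<\frac12$, because $\omega_j$ is bounded away from zero at all large such indices.

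Consider the updates with $J\le j<2J$, where $J$ is large. If one of them satisfies (U2), then (5.5) and the monotonicity of $\{t_j\}$ give $t_{2J}\le C_2/J^2$ for a constant $C_2$.

Otherwise they all satisfy (U1), and at least $J/2$ of them have $\alpha_{k_j}\ge\kappa/2$. At each of these, (3.1), (4.1) and (5.5) give $E_{k_j+1}\le(1-c_2/M_J)E_{k_j}$ for a constant $c_2>0$. Hence

$$
t_{2J}^2\le\exp\big(-c_2J/(2M_J)\big)\,t_J^2\le t_J^2/16 .
$$

In both cases, $(2J)^2t_{2J}\le\max\{4C_2,J^2t_J\}$. Induction over powers of two and monotonicity give $t_j=O(j^{-2})$. Thus $\sum t_j<\infty$, and (5.6) shows that $\{\Psi_j\}$ is bounded and $\omega_j\to0$. The bound on $\Psi_j$ keeps the eigenvalues of $H_k$ in a compact subset of $(0,\infty)$.

**Step 4: Proof of (b).** Condition (5.1) now holds by Lemma 4.1. Taylor's theorem and (1.4) give (5.3) with $\theta=\frac12$. By Theorem 5.6 and (5.5), there are constants $C_3$ and $\beta<1$ such that

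$$
\rho_{k+m}+\|\xi_{k+m}\|\le C_3\beta^m\|\xi_k\|\qquad\text{for all large }k\text{ and all }m\ge0. \tag{5.7}
$$

The convergence is therefore R-linear. At most $k$ updates precede iteration $k$, so (U2) holds for all large $k$. This proves (b).

**Step 5: The matrices become exact along the error.** Since $\omega_j\to0$, we have $\hat q_j\to1$ and $w_j\to0$. Every late iteration is an update, so the Dennis–Moré condition [10] holds:

$$
\|(H_k-G)s_k\|=o(\|s_k\|). \tag{5.8}
$$

This does not immediately control $d_k$, because $s_k$ need not be parallel to $d_k$. However, (5.5) and (5.8) show that both rank-one terms in the update equal $Gs_ks_k^TG/s_k^TGs_k+o(1)$. Hence $H_{k+1}-H_k\to0$. For each fixed $i\ge0$, it follows that

$$
\|(H_k-G)s_{k+i}\|=o(\|s_{k+i}\|)=o(\|\xi_k\|).
$$

Now write $\xi_k=\xi_{k+m}-\sum_{i=0}^{m-1}s_{k+i}$. By (5.7),

$$
\limsup_{k\to\infty}\frac{\|(H_k-G)\xi_k\|}{\|\xi_k\|}\le C_3\beta^m\sup_k\|H_k-G\|.
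$$

As $m$ is arbitrary, the left-hand side is zero. Together with $g_k=G\xi_k+o(\|\xi_k\|)$, this gives

$$
H_k\xi_k-g_k=o(\|\xi_k\|). \tag{5.9}
$$

**Step 6: Proof of (c).** By Lemma 5.5, $\xi_k$ vanishes on $\mathcal A(x_k)$ for large $k$. Hence $d_k+\xi_k$ vanishes on $\mathcal W_k$. Outside $\mathcal W_k$, the vector $H_k(d_k+\xi_k)$ agrees with $H_k\xi_k-g_k$. The principal submatrices of $H_k$ have uniformly bounded inverses, so (5.9) gives $d_k=-\xi_k+o(\|\xi_k\|)$.

The components removed in forming $p_k$ lie in $\mathcal A(x_k)$, where $\xi_k$ is zero. Thus $p_k=-\xi_k+o(\|\xi_k\|)$ as well. The projection is nonexpansive, so the point $x^+=\operatorname{proj}_\Omega(x_k+p_k)$ satisfies $\|x^+-x^*\|=o(\|\xi_k\|)$. Consequently,

$$
\psi'_+(0)=-(1+o(1))\,\xi_k^TG\xi_k,\qquad \psi(1)-\psi(0)=-(\tfrac12+o(1))\,\xi_k^TG\xi_k,
$$

and $|\psi'_+(1)|\le\|\nabla f(x^+)\|\,\|p_k\|=o(\|\xi_k\|^2)$. For large $k$ the unit step satisfies (C1) and (C3), and so $x_{k+1}=x^+$. ∎

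## 6. Examples and Lower Bounds

### 6.1. Jamming with a backtracking search

Theorem 5.3 fails if the quasi-Wolfe search is replaced by backtracking on (C1). Let $f(v,w)=4v-3w$ on $[0,1]\times[-1,1]$. Take $x_0=(\frac23,0)$, $p_k=(-1,-1)$ and the trial steps $1,\frac12,\frac14,\dots$. At interior points, (5.1) holds with $c=1/(5\sqrt2)$.

Suppose that $x_k=(a,a-\frac23)$ with $a=\frac23\,4^{-k}$. Any trial step $\alpha\ge4^{-k}=\frac32a$ changes $f$ by at least $-4a+\frac92a>0$ and is rejected. The next trial step is $\frac34a$. It is accepted and replaces $a$ by $a/4$. The iterates therefore converge to the nonstationary point $(0,-\frac23)$.

### 6.2. Failure of the full limit for general directions

The proof of [12, Theorem 5.2] ends by passing to a subsequence on which $\|\Pi_k^Tg_k\|$ is bounded away from zero. It then needs $\epsilon_k$ to be bounded away from zero on the same subsequence. This does not follow, because (1.2) uses the preceding iteration. The next result shows that the conclusion itself can fail.

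**Proposition 6.1.** *Let $\eta_A<\frac12$ and $\epsilon>0$. There is a quadratic on a compact box in $\mathbb R^3$, and a sequence satisfying all the hypotheses of [12, Theorem 5.2], for which $g_k^Tp_k=-\frac12$ at every fourth iteration.*

*Proof.* Let $f(v,w,z)=\frac12(vw+z^2)$ on $[0,D]\times[-D,D]^2$, with $D=2+\epsilon$. For small $t\in(0,\min\{\epsilon,\frac12\})$, consider the four steps

$$
(0,0,t)\to(t^3,1,t^4)\to(t^3,1,t^5)\to(0,1,t^5)\to(0,0,t^6).
$$

In steps 1, 2 and 4, let $p$ be the displacement and let $\alpha=1$. In step 1,

$$
\psi'_+(0)=-t^2+t^5,\qquad \psi(1)-\psi(0)=\tfrac12(-t^2+t^3+t^8),\qquad \psi'(1)=t^3-t^5+t^8.
$$

In steps 2 and 4, $\psi'_+(0)<0$, $(\psi(1)-\psi(0))/\psi'_+(0)=\frac12(1+t)$ and $\psi'(1)/\psi'_+(0)=t$. These three steps are quasi-Wolfe steps for all sufficiently small $t$.

In step 3, let $p=-e_1$ and $\alpha=t^3$. Then $\psi$ has slope $-\frac12$ up to $\alpha$ and is constant afterward, so (C1) and (C3) hold. All four directions have norm at most $2$.

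It remains to check the restrictions imposed by (1.1)–(1.2). The only bound within $\epsilon$ of an iterate is $v\ge0$.

- In step 1, $\partial f/\partial v=0$. The working set is empty and $v$ increases. The next tolerance is $t$.
- In step 2, $v=t^3\le t$. The working set is $\{1\}$ and $v$ is fixed. The next tolerance is $\|(t^3/2,t^4)\|<t^3$.
- In step 3, $v$ exceeds the tolerance, so it may be decreased.
- In step 4, the working set is $\{1\}$ and $v$ is fixed.

The check of step 1 does not depend on the incoming tolerance. The cycle may therefore be repeated indefinitely, with $t$ replaced each time by $t^6$. ∎

### 6.3. Sharpness of the complexity bound

**Theorem 6.2** (Matching lower bound). *Let $n\ge3$ and $0<c\le\frac12$, and let the positive constants $L$, $\Delta$, $R$, $\tau$ satisfy $R\ge2\tau$ and $L\Delta\ge8\tau^2$. For any $0<\eta_A<\eta_W<1$, there is an analytic function on a compact box in $\mathbb R^n$, and a quasi-Wolfe sequence satisfying the hypotheses of Theorem 5.4, with $N\ge\mathcal N/200$.*

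*Proof.* The rescaling $f(x)=(\tau^2/L)\tilde f(Lx/\tau)$ reduces the claim to $L=\tau=1$. We give one example for each term of (1.3). In both, $\zeta>0$ is chosen last and is sufficiently small.

**The first term.** Choose $a_i>0$ such that $\sum_{i>k}a_i^2=R^2(1-c^2)^k$ for $0\le k<n$. Let $f(x)=a^Tx$ on $[0,\zeta]^n$, with $x_0=\zeta e$, $p_k=-e_{k+1}$ and $\alpha_k=\zeta$.

The optimality gap is $O(\zeta)$. The directions are admissible, and (C1) and (C3) hold. Moreover, $\delta_k=a_{k+1}\ge c\rho_k$ and

$$
\rho_k=R(1-c^2)^{k/2}\ge R\exp(-c^2k).
$$

Hence $N\ge\min\{n,c^{-2}\ln R\}$.

**The second term.** Define

$$
h=2c,\qquad m=\min\{n-2,\lfloor h^{-2}\rfloor\},\qquad T=2\pi h\sqrt m,\qquad J=\Big\lfloor\frac{\Delta-1}{hT}\Big\rfloor.
$$

Then $m\ge1$, $mh^2\le1$ and $hT\le2\pi$, so $J\ge1$. Consider

$$
f(v,w,z)=\tfrac12v^2-hw+h\cos(\pi w/T)\sum_{i=1}^mz_i
$$

on $[-2,2]\times[0,JT]\times[-\zeta,\zeta]^m$. Any further variables are bounded, do not appear in $f$, and are not moved. The $(w,z)$ block of the Hessian has norm at most $\pi h\sqrt m/T+O(\zeta)=\frac12+O(\zeta)$. Hence $\nabla f$ is $1$-Lipschitz. At $x_0=(1,0,\zeta e)$, the optimality gap is at most $\frac12+hJT+2hm\zeta\le\Delta$.

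The sequence has $J$ stages of $m$ iterations each. Stage $j$, for $0\le j<J$, starts at $(1,jT,\sigma\zeta e)$, where $\sigma=(-1)^j$. While $v=1$ and $w=jT$, the gradient is $(1,-h,\sigma he)$. Its first two components are not binding, so $1<\rho\le\sqrt3$. A variable with $z_i=\sigma\zeta$ is not binding either.

The first $m-1$ iterations of the stage move $z_1,\dots,z_{m-1}$ in turn to the opposite bound, along unit coordinate directions. Each has $\delta_k=h$ and satisfies (C1) and (C3).

The last direction has component $\eta_W$ in $w$, component $-\sigma(1-\eta_W)$ in $z_m$, and zeros elsewhere. It satisfies $\|p\|\le1$ and $g^Tp=-h$, so $\delta_k\ge h$. Take $\alpha=T/\eta_W$. For small $\zeta$, the variable $z_m$ reaches its opposite bound before the step ends. The new point is $(1,(j+1)T,-\sigma\zeta e)$, which starts the next stage. At this point $\psi'_-(\alpha)=-\eta_Wh$, so (C2) holds. Condition (C1) holds for small $\zeta$ because

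$$
\psi(\alpha)-\psi(0)=-\eta_W\alpha h+2(m-1)h\zeta\le-\eta_A\alpha h.
$$

All $mJ$ iterations have $\rho_k>1$ and $\delta_k\ge2c\ge c\rho_k$. Since $m\ge\min\{n/3,1/(8c^2)\}$ and $\Delta\ge8$,

$$
N\ge mJ\ge\frac{m(\Delta-1)}{2hT}\ge\frac{7\sqrt m\,\Delta}{128\pi c^2}\ge\frac1{180}\min\Big\{\sqrt n,\frac1c\Big\}\frac{\Delta}{c^2}.
$$

The longer of the two sequences has $N\ge\mathcal N/181$. ∎

## 7. Summary and Conclusions

A quasi-Wolfe step can be short relative to the initial slope only if it places variables with substantial gradient components on their bounds. These variables remain fixed until the gradient changes by a comparable amount. This property, which backtracking lacks, makes an active-set tolerance unnecessary.

Under an angle condition, it gives global convergence, convergence of the iterates for analytic objectives, and the sharp iteration count (1.3). Compared with the unconstrained estimate of Section 2, the bounds multiply the leading term by $\min\{\sqrt n,1/c\}$. The same analysis leads to a projected BFGS method that converges globally on convex problems and Q-superlinearly without strict complementarity.

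The count (1.3) concerns iterations, not the function evaluations within each search. It is sharp over all directions that satisfy the angle condition, and a particular choice of direction may do better. It remains open whether Theorem 5.7 holds when the update is made at every iteration with $y_k^Ts_k>0$.
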